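# A SHORT PROOF OF THE EXPANSION OF ONE-STEP M-ESTIMATORS WITH NONPARAMETRIC WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Carroll, Ruppert and Stefanski gave a linear expansion for one-step M-estimators in nonlinear heteroscedastic regression, with the scale estimated by a general smoother. We derive it from one elementary dominated convergence statement. As in their work, the scale is bounded away from zero, the score and its derivative are Lipschitz, certain moments are finite, and the smoother is kept above $N^{-\gamma}$ and satisfies two mean square rate conditions. Five of their thirteen regularity conditions are not needed. A tacit centering condition is made explicit, and three printed conditions are read in the form their proof requires.

The same statement gives adaptation for symmetric errors and smoothers of absolute errors, under a joint fourth moment condition. For bounded scores this condition is among theirs. For unbounded scores we show that their adaptation theorem is false as printed.

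**Key Words and Phrases :** Heteroscedasticity, one-step M-estimator, estimated weights, adaptation, dominated convergence.

## INTRODUCTION

Let $(y_i,x_i)$, $i=1,\dots,N$, be independent copies of $(y,x)$. Given $x$, the response has location $f(x,\beta)$ and squared scale $v_0(x)$. The function $f$ is known and three times differentiable in the parameter, while $v_0$ is an unknown function of $p$ predictors. Put

$$\epsilon(b)=y-f(x,b),\qquad d(b)=f_\beta(x,b),\qquad \epsilon=\epsilon(\beta),\qquad d=d(\beta),\qquad e=\epsilon/v_0^{1/2}.$$

For an odd score function $\Psi$ with derivative $\Psi_1$, define

$$\psi(t,s)=s^{-1/2}\Psi(ts^{-1/2}),\qquad \psi_1(t,s)=\partial\psi/\partial t=s^{-1}\Psi_1(ts^{-1/2}).$$

We write $\mathbb P$ for expectation over $(y,x)$ and $\mathbb P_N$ for the sample average. When $v_0$ is known, weighted M-estimation rests on the limits

$$S_N=N^{1/2}\,\mathbb P_N\{d\,\psi(\epsilon,v_0)\}\Rightarrow \text{Normal}(0,W_1),\tag{1.1}$$

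$$\mathbb P_N\{dd^T\psi_1(\epsilon,v_0)\}\xrightarrow{p}W_2,\tag{1.2}$$

with $W_1$ and $W_2$ positive definite. An estimator $\hat\beta$ that does not use $v_0$ is said to adapt if

$$N^{1/2}(\hat\beta-\beta)\Rightarrow\text{Normal}(0,W_2^{-1}W_1W_2^{-1}).\tag{1.3}$$

For least squares in linear models, adaptation was proved by Carroll (1982) with kernel weights and by Robinson (1987) with nearest neighbor weights. Carroll, Ruppert & Stefanski, cited below as CRS, allow a nonlinear $f$, a general $\Psi$ and any smoother with suitable rates. Their main result, Theorem 1, reduces $\hat\beta$ to a weighted sum involving only the true errors. Their adaptation results build on this expansion.

Later approaches use other hypotheses. Andrews (1994) and Portier (2015) argue by stochastic equicontinuity, which Portier obtains from Donsker or entropy conditions on a class containing the estimated weights. CRS impose no such condition. Linke (2015) treats one-step estimators whose weights are known functions of a preliminary parameter estimate. We know of no proof at the generality of CRS besides their own.

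That proof passes through six propositions, with truncation arguments and separate cases for bounded and unbounded increments of $\Psi$ and $\Psi_1$. We use one proposition, which says that an estimated scale may be replaced by $v_0$ in the sample average of any continuous function with a suitable envelope. Where the smoother is accurate, dominated convergence applies. Where it is inaccurate, the envelope is bounded by a multiple of the smoother's own error. The proposition handles the derivative matrix, the curvature of $f$ and, for symmetric errors, the variance of the remainder.

The lower bound on the smoother, the intermediate sums $C_N$ and $D_N$, the Taylor expansions, the splitting of $C_N-D_N$ and the use of symmetry are taken from CRS. Applying dominated convergence to a modulus of continuity is classical for finite dimensional parameters; see Wald (1949) and Newey & McFadden (1994, Lemma 4.3). Our contribution is the envelope that carries this device over to smoothers which need not converge uniformly.

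Section 2 states the expansion and compares its conditions with those printed in CRS. Section 3 treats symmetric errors, and Section 4 gives counterexamples to the printed statements. The Appendix contains the proofs, which use no result of CRS.

## SECTION 2 : The Estimator and Its Expansion

Let $\hat\beta_*$ be $N^{1/2}$-consistent and let $\eta_N=N^{-\gamma}$. Let $\hat g$ be $\eta_N$ plus a nonnegative estimate of $v_0$ computed from the residuals $\epsilon_i(\hat\beta_*)$. Let $\hat v=\hat v_0+\eta_N$, where $\hat v_0\ge0$ is an estimate computed from the true errors. In both definitions one may take the maximum with $\eta_N$ instead of adding it. Following Bickel (1975), the one-step estimator is

$$\hat\beta=\hat\beta_*+A_N(\hat\beta_*,\hat\beta_*)^{-1}\,\mathbb P_N\{d(\hat\beta_*)\,\psi(\epsilon(\hat\beta_*),\hat g)\},\tag{2.1}$$

where

$$A_N(a,b)=\mathbb P_N\{d(a)d(b)^T\psi_1(\epsilon(b),\hat g)\}.$$

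Write $|\cdot|$ for the Euclidean norm and $\|Z\|_k=(\mathbb P_N|Z|^k)^{1/k}$. Put

$$U_N=\{b:|b-\beta|\le MN^{-1/2}\},\qquad \bar\Psi_N=\sup_{s\ge\eta_N}|\Psi(\epsilon s^{-1/2})|.$$

Conditions involving $M$ or $\delta$ are required for all $M>0$ and $\delta>0$. We keep the labels of CRS, so gaps in the numbering mark conditions that have been dropped. The whole list is called (A).

**(A.0)** $\mathbb P\{f_{\beta\beta}\,\psi(\epsilon,v_0)\}=0$, where $f_{\beta\beta}=f_{\beta\beta}(x,\beta)$.

**(A.1)** $m=\inf v_0>0$.

**(A.2)** $N^{\alpha(1)-\delta}\|\hat v_0-v_0\|_2^2\xrightarrow{p}0$, where $\alpha(1)=4/(4+p)$.

**(A.3)** $N^{\alpha(2)-\delta}\|\hat g-\hat v\|_2^2\xrightarrow{p}0$, where $\alpha(2)\ge\alpha(1)$.

**(A.4)** $\Psi_1$ is Lipschitz, and $|\Psi(t)-\Psi(t')|\le c_\Psi\min(M_\Psi,|t-t'|)$ for some $c_\Psi<\infty$ and $M_\Psi\le\infty$. We set $\tau=\min(M_\Psi,|e|)$.

**(A.8)** $\mathbb P\{\sup_{a,b\in U_N}|d(a)|^2|d(a)-d(b)|^2\}=O(N^{-1})$.

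**(A.9)** $\mathbb P\{|f_{\beta\beta}|^2\tau^2\}<\infty$.

**(A.11)** $\mathbb P|d|^4<\infty$ and $\eta_N^2\,\mathbb P\{|d|^2\bar\Psi_N^2\}\to0$.

**(A.13)** $N^{-1/4}\,\mathbb P\{\bar\Psi_N^2\sup_{b\in U_N}|f_{\beta\beta\beta}(x,b)|^2\}\to0$.

CRS ask that $\gamma>0$ be sufficiently small. Our statements give explicit bounds.

**LEMMA 1 :** Assume (1.2), (A) and $4\gamma<\alpha(1)$. With $C_N=N^{1/2}\,\mathbb P_N\{d\,\psi(\epsilon,\hat g)\}$,

$$N^{1/2}(\hat\beta-\beta)=\{W_2^{-1}+o_p(1)\}\{C_N+o_p(1)\}.\tag{2.2}$$

The main theorem replaces the residuals by the true errors in the weights.

**THEOREM 1 :** Assume (1.2) and (A), with $\alpha(2)>1$, $4\gamma<\alpha(1)$ and $5\gamma<\alpha(2)-1$. Suppose that

$$D_N=N^{1/2}\,\mathbb P_N\{d\,\psi(\epsilon,\hat v)\}=O_p(1),$$

and that one of the following holds.

**(B.1)** $\mathbb P\{|d|^2\epsilon^2\}<\infty$.

**(B.2)** For some $q(1)$ and $q(2)$, $\sup_x|\hat v-v_0|=O_p(N^{-q(1)})$, $\sup_x|\hat g-\hat v|=O_p(N^{-q(2)})$, and

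$$N\,\mathbb P\Big[\sup\,(v_0/s)^2\{\Psi(\epsilon/\sqrt{s'})-\Psi(\epsilon/\sqrt s)\}^2\Big]\to0.$$

The last supremum is over $s,s'>0$ with $|s-v_0|\le MN^{-q(1)}$ and $|s'-s|\le MN^{-q(2)}$.

Then

$$N^{1/2}(\hat\beta-\beta)-W_2^{-1}D_N\xrightarrow{p}0.\tag{2.3}$$

**COROLLARY 1 :** Theorem 1 remains true when $\eta_N$ is omitted from $\hat g$ and $\hat v$, provided that both converge to $v_0$ uniformly in probability.

Each of these conditions is implied by its namesake in CRS, subject to four points of reading. None of the four asks for more than the proof of CRS uses.

1. **Centering.** CRS do not list (A.0), but use it in passing from their (7.5) and (7.6) to their (7.3). It holds in linear models, and whenever the location is the one defined by $\Psi$, that is, $E\{\Psi(e)\mid x\}=0$. Without it the theorem is false (Example 1).

2. **The exponent in (A.9).** The printed condition is
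$$\mathbb P\big[|f_{\beta\beta}|^4\{1+|\Psi(e)|+|e|I(M_\Psi=\infty)\}\big]<\infty .$$
This implies ours if $M_\Psi<\infty$ or if $v_0$ is the conditional variance. Proposition 3 of CRS uses it with the fourth power on the whole product, and that form always implies ours. With the exponent as printed the theorem is false (Example 1).

3. **The subscript in (A.3).** CRS print $\hat g-\hat v_0$, but their Propositions 3, 4 and 6 use $\hat g-\hat v$. If the maximum with $\eta_N$ is taken, the printed form implies ours. If $\eta_N$ is added, the printed form fails even for a single smoother with $\hat\beta_*=\beta$, since then $\hat g-\hat v_0=\eta_N$.

4. **The subscript in (B.2).** CRS print the first rate for $\hat v_0-v_0$, although the condition has to be applied at $s=\hat v$. The printed form implies ours if the maximum is taken or if $q(1)\le\gamma$. In the remaining case it does not imply (2.3) (Example 2).

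## SECTION 3 : Adaptation under Symmetric Errors

**THEOREM 2 :** Suppose that $\epsilon$ is symmetric about zero given $x$, and that $\hat v_0$ depends on the sample only through the $x_i$ and the $|\epsilon_i|$. Assume (A.1), (A.2), (A.4), $4\gamma<\alpha(1)$ and

**(C)** $\mathbb P\{|d|^4\tau^4\}<\infty$.

Then $D_N-S_N\xrightarrow{p}0$. Hence (1.1) gives $D_N=O_p(1)$, and (1.1) together with (2.3) gives adaptation (1.3).

In place of (C), Theorem 2 of CRS assumes

**(C.1)** $\mathbb P\{|d|^2+|d|^4\Psi^4(e)/v_0^2\}<\infty$,

**(C.2)** $\eta_N^{-6}E\|\hat v_0-v_0\|_2^2\to0$,

**(C.3)** $\mathbb Pe^4<\infty$ if $M_\Psi=\infty$.

For bounded $\Psi$ we may take $M_\Psi<\infty$. Then (C) follows from (A.11), and we obtain their theorem without (C.1)–(C.3). For unbounded $\Psi$, their conditions imply (C) in each of the following cases:

- $d$ is bounded;
- $E(e^4\mid x)$ is bounded, as when $e$ is independent of $x$;
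- $\Psi(t)=t$ and $v_0$ is bounded.

For unbounded $\Psi$ in general, their theorem is false (Example 3). The factor $|d|^2$ is lost at equation (7.12) of their proof.

## SECTION 4 : Counterexamples to the Printed Statements

The proofs do not depend on this section. Each example works for any fixed $\gamma<1/12$. In the first two, the scale is the conditional median of $|\epsilon|$.

**EXAMPLE 1 :** Let $x=(z,w)$, $f(x,b)=zb+wb^2/2$, $\beta=0$ and $\Psi(t)=t$. Take $v_0=\hat v_0=1$, $\hat g=\hat v$ and $\hat\beta_*=N^{-1/2}$. With probability $1/2$, let $(z,w)=(1,0)$ and let $\epsilon$ be a random sign. Otherwise let $z=0$ and let $w$ be uniform on $(0,1)$. Then (2.1) gives

$$N^{1/2}\hat\beta=\frac{N^{1/2}\mathbb P_N(z\epsilon)+\mathbb P_N(w\epsilon)+O(N^{-1})}{\mathbb P_Nz^2+O(N^{-1})},$$

so (2.3) holds only if $\mathbb P_N(w\epsilon)\xrightarrow{p}0$. Since $d=z$, the conditions of CRS restrict the moments of $\epsilon$ on $\{z=0\}$ only through $\mathbb P(w^4|\epsilon|)<\infty$.

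On that set, first let $\epsilon$ be bounded and independent of $w$, with median zero and nonzero mean. Then (2.3) fails for lack of centering. Next let $\epsilon$ be symmetric, with $|\epsilon|=w^{-4}$ with probability $1/3$ and $|\epsilon|=1$ otherwise. The printed (A.9) holds. But $N\Pr(|w\epsilon|>N)\to\infty$, so the weak law fails for $w\epsilon$, and (2.3) fails with it.

**EXAMPLE 2 :** Let $f(x,b)=b$, $v_0=1$ and $\hat\beta_*=\beta$, with $x$ uniform on $(0,1)$. Let $\epsilon$ be symmetric and independent of $x$, with $|\epsilon|=t_k=2^{k^2}$ with probability $4^{-k}$ for $k\ge3$, and $|\epsilon|=1$ otherwise. Choose a smooth odd $\Psi$ equal to $t$ on $[0,2]$. On $[3,\infty)$ let it vanish except for translates of one bump of half-width one, taking the value one at the centers $t_k(1+2^{-k})^{-1/2}$.

For $N=\lceil2^{k/\gamma}\rceil$, set $\hat v=1+2^{-k}$ and $\hat g(x_i)=\hat v+N^{-1}I(\epsilon_i>0)$, with $\hat g=\hat v$ off the design. For other $N$, set $\hat g=\hat v=1+\eta_N$. With $\hat v_0=\hat v-\eta_N$, both $\hat v_0-v_0$ and $\hat g-\hat v$ are uniformly $O(N^{-1})$.

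The printed (B.2) holds with $q(1)=q(2)=3/4$. Indeed, $|\epsilon|=1$ contributes $O(N^{-3/2})$ to the expectation. The atom $t_j$ contributes only when $2^{-j}=O(N^{-3/4})$, and these atoms have total probability $O(N^{-3/2})$. The remaining conditions follow from $d=1$ and the boundedness of $\Psi$ and its first two derivatives. By symmetry $D_N=O_p(1)$.

Along the subsequence, $t_k/N\to\infty$, so replacing $\hat v$ by $\hat g$ moves the observations with $\epsilon_i=t_k$ off their bump. Therefore

$$C_N-D_N=-\{1/2+o_p(1)\}N^{1/2-2\gamma},$$

and (2.2) shows that (2.3) fails.

**EXAMPLE 3 :** Let $p=4$, $x\in\mathbb R^4$ and $T=|x|$, where $\Pr(T>t)=t^{-2}(1+\log t)^{-2}$ for $t\ge1$. Then $ET^2=3$. Given $x$, let $e=\pm T$ with probability $1/(2T^2)$ each, and $e=0$ otherwise. Take $y=T^{1/2}(\beta+e)$ and $\Psi(t)=t$. Then $v_0=T$ is the conditional variance, $W_1=W_2=1$, and

$$\mathbb Pd^4=\mathbb P(d^2\epsilon^2)=\mathbb Pe^4=\mathbb P(d^4e^4/v_0^2)=3,\qquad \mathbb P(\epsilon^2d^4/v_0^2)=ET.$$

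The model is linear, so all the moment conditions of CRS hold, including (B.1), (C.1) and (C.3).

Let $L=|e_j|=\max_i|e_i|$. Since $\Pr(|e|>t)$ has exact order $t^{-4}(\log t)^{-2}$, the event $\eta_N\le L^2N^{-1/2}\le1$ has probability tending to one. On it $v_0(x_j)=L$, and we choose $\hat v_0(x_j)\in[0,L]$ so that $\hat v(x_j)=L^2N^{-1/2}$. In all other cases put $\hat v_0=v_0$. Take $\hat\beta_*=\beta$ and $\hat g=\hat v$. This $\hat v_0$ depends only on the design and the absolute errors, and

$$E\|\hat v_0-v_0\|_2^2\le N^{-1}EL^2\le N^{-1}(3N)^{1/2}.$$

Thus (A.2), (A.3) and (C.2) hold. The $j$th term of $D_N=N^{-1/2}\sum_i e_i\,v_0(x_i)/\hat v(x_i)$ is $\operatorname{sign}(e_j)$ on the event above, and $|v_0/\hat v-1|\le\eta_N$ in the other terms. Because the signs are independent given the design and the absolute errors,

$$D_N=N^{-1/2}\sum_{i\ne j}e_i+\operatorname{sign}(e_j)+o_p(1)\Rightarrow Z+\xi,$$

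where $Z$ is standard normal and $\xi$ is an independent random sign. Theorem 1 applies, so $N^{1/2}(\hat\beta-\beta)$ has the same limit, and (1.3) fails.

## REFERENCES

Andrews, D. W. K. (1994). Asymptotics for semiparametric econometric models via stochastic equicontinuity. *Econometrica* 62, 43–72.

Bickel, P. J. (1975). One-step Huber estimates in the linear model. *Journal of the American Statistical Association* 70, 428–434.

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Annals of Statistics* 10, 1224–1233.

Carroll, R. J., Ruppert, D. & Stefanski, L. A. Adapting for heteroscedasticity in regression models. Manuscript, University of North Carolina and North Carolina State University.

Linke, Yu. Yu. (2015). Asymptotic properties of one-step weighted M-estimators and applications to some regression problems. arXiv:1505.02725.

Newey, W. K. & McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics*, Volume IV, Chapter 36. North-Holland, Amsterdam.

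Portier, F. (2015). Efficiency of Z-estimators indexed by the objective functions. arXiv:1509.04413.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55, 875–891.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* 20, 595–601.

## Appendix

Write $\eta=\eta_N$, and let $c$ denote constants that may depend on $M$ but not on $N$. Markov's inequality is used throughout to pass from bounds on $\mathbb P$ to bounds in probability on $\mathbb P_N$. Define the envelope

$$Q(s)=(1+v_0/s)(1+1/s)\ge1.$$

Since $\Psi(0)=0$, (A.4) gives

$$|\psi_1(\epsilon,s)|\le c/s\le c\,Q(s),\qquad \psi^2(\epsilon,s)\le c\,s^{-1}\min(M_\Psi^2,\,e^2v_0/s)\le c\,\tau^2Q(s).\tag{5.1}$$

**PROPOSITION 1 :** Assume (A.1). Let $g$ and $u\ge0$ depend on the sample in any way, with

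$$g\ge\eta,\qquad |g-v_0|\le\eta+u,\qquad \|u\|_2=o_p(\eta^2).\tag{5.2}$$

Let $F(s)=F(y,x,s)$ be continuous in $s>0$, with $|F(s)|\le K(y,x)\,Q(s)$ and $\mathbb PK^2<\infty$. Then

$$\mathbb P_N|F(g)-F(v_0)|\xrightarrow{p}0.$$

**Proof :** Take $N$ so large that $\eta\le\min(1,m/4)$, and put

$$\omega_N=\sup_{|s-v_0|\le2\eta}|F(s)-F(v_0)|.$$

In this supremum $s\ge v_0/2\ge m/2$, so $\omega_N\le cK$. By dominated convergence, $\mathbb P\omega_N\to0$.

At an observation with $u\le\eta$, we have $|F(g)-F(v_0)|\le\omega_N$. At one with $u>\eta$, the inequality $v_0\le g+\eta+u$ gives

$$Q(g)\le(3+u/\eta)(2/\eta)\le8u/\eta^2,$$

while $Q(v_0)\le4/\eta\le4u/\eta^2$. By Cauchy–Schwarz,

$$\mathbb P_N|F(g)-F(v_0)|\le\mathbb P_N\omega_N+12\,\eta^{-2}\|K\|_2\|u\|_2\xrightarrow{p}0.\qquad\square$$

**Proof of LEMMA 1 :** By (A.2), (A.3) and $4\gamma<\alpha(1)$, both $\hat g$ and $\hat v$ satisfy (5.2) with

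$$u=|\hat v_0-v_0|+|\hat g-\hat v|.$$

Also $\gamma<1/4$. Since $\hat\beta_*$ is $N^{1/2}$-consistent, we may fix $M$ and argue on the event $\hat\beta_*\in U_N$.

Integrate the derivative of $\psi(\epsilon(b),\hat g)$ along the segment $b_t=\beta+t(\hat\beta_*-\beta)$ and substitute in (2.1). With $\hat A=A_N(\hat\beta_*,\hat\beta_*)$, this yields the identity

$$N^{1/2}(\hat\beta-\beta)=\hat A^{-1}\Big[C_N+R_N+\int_0^1\{\hat A-A_N(\hat\beta_*,b_t)\}\,dt\;N^{1/2}(\hat\beta_*-\beta)\Big],$$

where $R_N=N^{1/2}\,\mathbb P_N[\{d(\hat\beta_*)-d\}\psi(\epsilon,\hat g)]$. So (2.2) follows once we show that $A_N(a,b)\xrightarrow{p}W_2$ uniformly over $a,b\in U_N$, and that $R_N\xrightarrow{p}0$.

*The matrix.* Apply Proposition 1 to $F(s)=dd^T\psi_1(\epsilon,s)$, with $K=c|d|^2$ by (5.1). Together with (1.2), it gives $A_N(\beta,\beta)\xrightarrow{p}W_2$.

Let $r=\sup_{b\in U_N}|d(b)-d|$ and $\bar d=|d|+r$. Since

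$$|d(b)-d|^4\le2\{|d(b)|^2+|d|^2\}\,|d(b)-d|^2,$$

(A.8) gives $\|r\|_4=O_p(N^{-1/4})$, and then (A.11) gives $\|\bar d\|_4=O_p(1)$. On $U_N$ we have $|\epsilon(b)-\epsilon|\le MN^{-1/2}\bar d$. The function $\psi_1(\cdot,\hat g)$ is bounded by $c\eta^{-1}$ and has Lipschitz constant $c\eta^{-3/2}$. Hence

$$\sup_{a,b\in U_N}|A_N(a,b)-A_N(\beta,\beta)|\le c\eta^{-1}\mathbb P_N(r\bar d)+c\eta^{-3/2}N^{-1/2}\,\mathbb P_N\bar d^{\,3}.$$

The right side is $O_p(N^{\gamma-1/4}+N^{3\gamma/2-1/2})=o_p(1)$.

*The remainder.* Taylor's formula for $d(\cdot)$ gives

$$|R_N|\le M\,|\mathbb P_N\{f_{\beta\beta}\,\psi(\epsilon,\hat g)\}|+cN^{-1/2}\eta^{-1/2}\,\mathbb P_N\Big\{\bar\Psi_N\sup_{b\in U_N}|f_{\beta\beta\beta}(x,b)|\Big\}.$$

By (A.13), the second term is $o_p(N^{-3/8+\gamma/2})=o_p(1)$. For the first, apply Proposition 1 to $F(s)=f_{\beta\beta}\,\psi(\epsilon,s)$. By (5.1) we may take $K=c|f_{\beta\beta}|\tau$, which is square integrable by (A.9). Thus $\mathbb P_NF(\hat g)=\mathbb P_NF(v_0)+o_p(1)$, and this tends to zero by (A.0) and the law of large numbers. $\square$

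**Proof of THEOREM 1 :** By (2.2) and $D_N=O_p(1)$, it is enough to show that $C_N-D_N\xrightarrow{p}0$. Put

$$h=\hat g^{-1/2}-\hat v^{-1/2},\qquad J=\Psi(\epsilon\hat g^{-1/2})-\Psi(\epsilon\hat v^{-1/2}).$$

By (A.3) and $5\gamma<\alpha(2)-1$,

$$\|h\|_2\le\eta^{-3/2}\|\hat g-\hat v\|_2=o_p(\eta N^{-1/2}).$$

Since $\psi(\epsilon,\hat g)-\psi(\epsilon,\hat v)=h\,\Psi(\epsilon\hat g^{-1/2})+\hat v^{-1/2}J$,

$$|C_N-D_N|\le N^{1/2}\|h\|_2\,\|d\,\bar\Psi_N\|_2+N^{1/2}\|d\,\hat v^{-1/2}J\|_1.\tag{5.3}$$

The first term is $o_p(1)$, because $\|d\,\bar\Psi_N\|_2=o_p(\eta^{-1})$ by (A.11).

Under (B.1), the inequality $|J|\le c|\epsilon h|$ bounds the second term of (5.3) by

$$cN^{1/2}\eta^{-1/2}\|h\|_2\|d\epsilon\|_2=o_p(1).$$

Under (B.2), bound that term by

$$\|d\,\hat v^{1/2}/v_0\|_2\cdot N^{1/2}\|v_0J/\hat v\|_2.$$

By (A.1) and (5.2), $\hat v/v_0^2\le c(1+u)$, so the square of the first factor is at most $c\|d\|_4^2\|1+u\|_2=O_p(1)$. For large $M$ and $N$, with probability as close to one as we wish, $(s,s')=(\hat v,\hat g)$ lies in the range of the supremum in (B.2) at every observation. Hence the second factor is $o_p(1)$. $\square$

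**Proof of COROLLARY 1 :** With probability tending to one, both smoothers exceed $m/2\ge\eta$ everywhere. They then equal their maxima with $\eta$, to which Theorem 1 applies. $\square$

**Proof of THEOREM 2 :** Condition on all the $x_i$ and $|\epsilon_i|$. This fixes $\hat v$ and leaves the errors independent and symmetric. Since $\Psi$ is odd, the summands of $D_N-S_N$ are conditionally independent with mean zero. The conditional expectation of $|D_N-S_N|^2$ is therefore $\mathbb P_NF(\hat v)$, where

$$F(s)=|d|^2\{\psi(\epsilon,s)-\psi(\epsilon,v_0)\}^2.$$

By (5.1) and $Q(v_0)\le c$, we have $F(s)\le c|d|^2\tau^2Q(s)$. Also $F(v_0)=0$, and $\hat v$ satisfies (5.2) with $u=|\hat v_0-v_0|$. By (C) and Proposition 1, $\mathbb P_NF(\hat v)\xrightarrow{p}0$. The conditional Chebyshev inequality and bounded convergence now give, for each $\delta>0$,

$$\Pr(|D_N-S_N|>\delta)\le E\min\{1,\delta^{-2}\,\mathbb P_NF(\hat v)\}\to0.$$

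The remaining assertions follow from Slutsky's theorem. $\square$
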